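# On the Gap between Sample and Population Dynamics in Gradient Descent Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Early stopping rules for least squares gradient descent in a reproducing kernel Hilbert space are usually derived by comparing the iteration on a sample with the iteration on the whole population. The error of the second is treated as a bias which the first has to pay. We determine how far this is true, for kernels and outputs bounded by one, step sizes at most one, and noise variance bounded below. Let $m$ be the sample size and $\tau$ the sum of the step sizes. If $\tau=o(\sqrt m\log m)$, the mean square error is asymptotically the sum of the squared approximation error and the mean square sample error, uniformly over kernels and distributions. Past this threshold a finite sample can do much better than the population. The largest possible ratio of the squared population error to the mean square error has the exact order
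$$1+\min\Big\{\frac{\tau}{\sqrt m\log m}+\frac{\tau^2}{m\log^4m},\ \frac{m}{\log^2m}\Big\}.$$
We also find how much longer the population iteration may need to catch up. Further examples show that a polynomial loss can survive optimization of the stopping time, and that without noise the threshold falls to order $\log m$.

## 1. Introduction

[Yao, Rosasco, and Caponnetto 2007] analyze gradient descent in a reproducing kernel Hilbert space (RKHS) through two paths. The *sample dynamics* descends the empirical risk, and the *population dynamics* descends the true risk. The distance between them is the sample error, and the distance from the population dynamics to the regression function is the approximation error. The two are added by the triangle inequality, and balancing them gives a stopping rule.

The resulting rates have since been improved to minimax rates over regularity classes [e.g. Bauer, Pereverzev, and Rosasco 2007; Blanchard and Mücke 2018]. Here we ask how much the decomposition itself can lose on a given problem, even when both terms are known exactly. A large loss occurs precisely when the sample dynamics is much closer to the regression function than the population dynamics. So the question is whether, for a given number of iterations, $m$ examples can be much better than infinitely many.

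The closest results point to a negative answer. [Li, Gan, Shi, and Lin 2024] show that the risk is asymptotically the population bias plus a variance term, assuming power-law eigenvalues and regularity of the eigenfunctions and the target. [Ghosh, Mei, and Yu 2021] compare the two dynamics in a high dimensional limit, where the test errors agree until the sample dynamics stops improving. Such agreement was observed for neural networks by [Nakkiran, Neyshabur, and Sedghi 2021]. Other sharp risk estimates [Lecué, Li, and Shang 2025; Cheng 2026] also rest on hypotheses about the distribution of the features.

We make no assumption on the spectrum, the input distribution or the regularity of the target. For bounded problems with noise variance bounded below, we find the worst case up to constants for every sample size and every pair of iteration numbers in which the population runs at least as long as the sample. The decomposition is asymptotically exact while the sum of the step sizes is $o(\sqrt m\log m)$, a range that contains all the stopping rules of Yao, Rosasco, and Caponnetto. Later it can overestimate the mean square error by a factor as large as $m/\log^2m$. To our knowledge neither the threshold nor the size of the gap was known.

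Section 2 states the results, and Section 3 relates them to fixed design and implicit regularization. Section 4 gives decompositions of the mean of the sample dynamics, which Section 5 turns into upper bounds. Section 6 constructs the examples. Appendix A contains two technical lemmas.

## 2. Main Results

### 2.1. Problem Formulation and Notation

Let $X\subseteq\mathbb R^n$ be closed, let $K$ be a Mercer kernel on $X$ with RKHS $\mathcal H_K$, and put $K_x=K(x,\cdot)$. The sample $\mathbf z=(x_i,y_i)_{i=1}^m$ is drawn independently from a measure $\rho$ with marginal $\rho_X$ and regression function $f_\rho$. We write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$ and $L_Kf=\int f(x)K_x\,d\rho_X(x)$. Throughout,
$$K(x,x)\le1,\qquad |y|\le1,\qquad m\ge3,\qquad \ell=\log m .$$

**Noise Assumption.** Fix $\sigma\in(0,1)$. A problem $(X,K,\rho)$ is *admissible* if $\operatorname{Var}(y\mid x)\ge\sigma^2$ almost surely.

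The positive constants $c,C,m_0$ depend only on $\sigma$ unless otherwise indicated, and may change from line to line.

### 2.2. The Two Dynamics

Fix any deterministic step sizes $\gamma_k\in(0,1]$ and put $\tau_t=\sum_{k<t}\gamma_k$. Starting from zero, define
$$f^{\mathbf z}_{t+1}=f^{\mathbf z}_t-\frac{\gamma_t}m\sum_{i=1}^m(f^{\mathbf z}_t(x_i)-y_i)K_{x_i},\qquad f_{t+1}=f_t-\gamma_tL_K(f_t-f_\rho).$$
We measure the risk, the approximation error and the sample error in mean square:
$$R_t=\mathbb E\|f^{\mathbf z}_t-f_\rho\|_\rho^2,\qquad A_t=\|f_t-f_\rho\|_\rho^2,\qquad S_t=\mathbb E\|f^{\mathbf z}_t-f_t\|_\rho^2 .$$
The triangle inequality gives $R_t\le2(A_t+S_t)$ and $S_t\le2(A_t+R_t)$. So the loss $(A_t+S_t)/R_t$ of the decomposition has the same order as $1+A_t/R_t$.

### 2.3. The Exact Size of the Gap

Define
$$\Phi(m,\tau)=\min\Big\{\frac{\tau}{\sqrt m\,\ell}+\frac{\tau^2}{m\ell^4},\ \frac m{\ell^2}\Big\}.$$

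**Main Theorem.** *Let $s\ge t\ge1$ and $\Phi=\Phi(m,\tau_t)$.*

*1) Every admissible problem satisfies*
$$|A_t+S_t-R_t|\le C(\sqrt\Phi+\Phi)\,R_t .$$

*2) With the supremum taken over admissible problems with $f_\rho\ne0$,*
$$c\Big(1+\frac{\tau_t^2}{\tau_s^2}\Phi\Big)\le\sup\frac{A_s}{R_t}\le C\Big(1+\frac{\tau_t^2}{\tau_s^2}\Phi\Big).$$

The proof closes this section.

*Remark 2.1.* If $\tau_t=o(\sqrt m\log m)$, then $R_t=(1+o(1))(A_t+S_t)$ uniformly over admissible problems. The rules of [Yao, Rosasco, and Caponnetto 2007] have $\tau_t\asymp m^{1/(2r+2)}$ or $m^{1/(2r+4)}$ with $r>0$. At those times a better rate for $R_t$ can only come from better estimates of $A_t$ or $S_t$. If instead $\tau_t/(\sqrt m\log m)\to\infty$, the worst-case loss is unbounded.

*Remark 2.2.* Part 2 also measures the gain in time. The population dynamics is within a constant factor of $R_t$ once $\tau_s\ge(1+\sqrt\Phi)\tau_t$, and no factor of smaller order suffices for all problems. With constant steps, a sample can thus save a factor of order $\sqrt m/\log m$ in iterations, and no more.

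One might hope that the loss disappears when the stopping time is optimized, or when the problem may not depend on $m$. It persists in both cases.

**Theorem 2.3.** *Suppose $\sum_k\gamma_k=\infty$.*

*1) For each $m\ge m_0$ there is an admissible problem with*
$$\inf_tR_t\le\frac Cm,\qquad \inf_t\,(A_t+S_t)\ge\frac c{\sqrt m\log m}.$$

*2) Let $t(m)$ be the first $t$ with $\tau_t\ge m\log m$. There is a single admissible problem such that, for infinitely many $m$,*
$$R_{t(m)}\le\frac{\log m}m,\qquad A_{t(m)}\ge\frac1{\log^3m}.$$

We do not claim that the gap in part 1 is the largest possible. The next result shows that the Noise Assumption is needed in the Main Theorem.

**Theorem 2.4.** *Drop the Noise Assumption. The constants below are absolute.*

*1) If all $\gamma_k\le1/2$ and $\tau_t\le\ell/4$, then $|A_t+S_t-R_t|\le\ell^2m^{-1/2}A_t$.*

*2) For each $m\ge m_0$ there is a problem with $y=f_\rho(x)$ such that $R_t\le Cm^{-5}$ and $A_t\ge cm^{-4}$ whenever $200\,\ell\le\tau_t\le m$.*

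The Main Theorem follows from the next two results, proved in Sections 5 and 6. In both, $s\ge t\ge1$ and $\Phi=\Phi(m,\tau_t)$.

**Theorem 2.5 (Upper Bounds).** *Every admissible problem satisfies*
$$\|f_t-\mathbb Ef^{\mathbf z}_t\|_\rho^2\le C\Phi R_t,\qquad A_s\le C\big(1+(\tau_t/\tau_s)^2\Phi\big)R_t .$$

**Theorem 2.6 (Examples).** *If $m\ge m_0$ and $(\tau_t/\tau_s)^2\Phi\ge2$, there is an admissible problem with $X$ finite and $y\in\{\pm1\}$ such that*
$$R_t\le\frac Cm,\qquad A_s\ge\frac cm\,(\tau_t/\tau_s)^2\Phi .$$

*Proof of the Main Theorem.* Put $b_t=f_t-\mathbb Ef_t^{\mathbf z}$. Expanding the square gives
$$R_t=A_t+S_t+2\langle b_t,f_\rho-f_t\rangle_\rho. \tag{1}$$
Since $\sqrt{A_t}\le\sqrt{R_t}+\|b_t\|_\rho$, Theorem 2.5 gives part 1 and the upper bound in part 2. Theorem 2.6 gives the lower bound whenever it applies. Otherwise $(\tau_t/\tau_s)^2\Phi$ is bounded, and it suffices to take $K=0$, for which $A_s=R_t$. ∎

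## 3. Connection to Fixed Design and Implicit Regularization

With fixed inputs and the empirical norm, as in [Bühlmann and Yu 2003], the mean of the noisy iterate is the noiseless Landweber iterate. The cross term in (1) then vanishes. With random inputs the operator is itself estimated, and $b_t$ need not be zero. Upper bounds for shifts of this kind are used in distributed learning [e.g. Zhang, Duchi, and Wainwright 2015]. Theorem 2.5 differs in bounding the shift by the actual risk of the same problem.

Our examples use a known effect. A narrow spike on the diagonal of a kernel hardly changes $L_K$, but it adds a diagonal term to the Gram matrix. This is the self-induced regularization of [Liang and Rakhlin 2020; Ghosh, Mei, and Yu 2021], which [Haas, Holzmüller, von Luxburg, and Steinwart 2023] exploit through spiky-smooth kernels.

We put the spike on only a part of $X$, so that it rotates the eigenvectors. The target can then be almost orthogonal to the slow eigenvector of the Gram matrix while keeping a sizable component along the slow eigenvector of $L_K$. That more data can increase the risk is known for empirical risk minimizers [Loog, Viering, and Mey 2019]. Here the comparison is with unlimited data and a fixed number of iterations.

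## 4. Some Decompositions of the Mean Path

The Noise Assumption is not used in this section.

### 4.1. Polynomials and Filters

Put
$$\pi_{k,t}(\lambda)=\prod_{k\le i<t}(1-\gamma_i\lambda),\qquad r_t=\pi_{0,t},\qquad g_t(\lambda)=\frac{1-r_t(\lambda)}\lambda=\sum_{k<t}\gamma_kr_k(\lambda).$$
On $[0,1]$ these are nonnegative, nonincreasing and convex. Moreover, for $k<t$,
$$r_t\le e^{-\tau_t\lambda},\qquad \tau_tr_t\le g_t\le\min\{\tau_t,1/\lambda\},\qquad \lambda\pi_{k+1,t}\le e\lambda e^{-(\tau_t-\tau_k)\lambda}\le\frac1{\tau_t-\tau_k}. \tag{2}$$
Also $r_t(\lambda)\ge e^{-2\tau_t\lambda}$ if all $\gamma_i\lambda\le1/2$.

Give $\mathbb R^m$ the inner product $\langle\alpha,\alpha'\rangle_m=\frac1m\sum\alpha_i\alpha_i'$. Let $G=(K(x_i,x_j)/m)_{i,j}$, $\mathbf f=(f_\rho(x_i))_i$ and $F=\|f_\rho\|_\rho$. The spectra of $G$ and $L_K$ lie in $[0,1]$. For a $C^1$ function $\psi$ with $\psi(0)=0$, put $\psi_1(\lambda)=\psi(\lambda)/\lambda$ and
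$$U_\psi=\frac1m\sum_i[\psi_1(G)\mathbf f]_iK_{x_i},\qquad\text{so that}\qquad\|U_\psi\|_K^2=\langle\psi_1(G)\mathbf f,\psi(G)\mathbf f\rangle_m. \tag{3}$$
By induction $f_t^{\mathbf z}=\frac1m\sum_i[g_t(G)\mathbf y]_iK_{x_i}$. Hence $f_t^{\mathbf x}:=\mathbb E[f_t^{\mathbf z}\mid\mathbf x]=U_{1-r_t}$ is the iterate for noiseless labels. Finally put
$$e_t=f_\rho-f_t=r_t(L_K)f_\rho,\qquad\bar e_t=f_\rho-\mathbb Ef_t^{\mathbf z}.$$
Then $b_t=\bar e_t-e_t$ and $\|\bar e_t\|_\rho^2\le R_t$, and $A_t$ is nonincreasing in $t$.

### 4.2. The Decompositions

For an $\mathcal H_K$-valued symmetric function $U$ of the inputs, let $\operatorname{Var}_KU=\mathbb E\|U-\mathbb EU\|_K^2$ and
$$(\mathcal DU)(x)=\big\langle\mathbb E[U\mid x_1=x]-\mathbb EU,\ K_x\big\rangle_K .$$
This is the mean change in the value at $x$ caused by having $x$ in the sample. The $m$ variables $\mathbb E[U\mid x_i]-\mathbb EU$ are projections of $U-\mathbb EU$ onto mutually orthogonal subspaces. Bessel's inequality and the Efron–Stein inequality therefore give
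$$m\|\mathcal DU\|_\rho^2\le\operatorname{Var}_KU\le m\,\mathbb E\|U-\tilde U\|_K^2 \tag{4}$$
for any $\tilde U$ depending only on $x_2,\dots,x_m$. Define
$$d_t=\mathcal Df_t^{\mathbf x},\qquad w_t(x)=\mathbb E\big[[g_t(G)\mathbf f]_1\mid x_1=x\big],\qquad a_t^2=\mathbb E\|r_t(G)\mathbf f\|_m^2 .$$
Thus $a_t^2$ is the mean training error for noiseless labels. By symmetry and Jensen's inequality,
$$\mathbb Ef_t^{\mathbf z}=L_Kw_t,\qquad\|w_t\|_\rho^2\le\mathbb E\|g_t(G)\mathbf f\|_m^2\le\tau_t^2F^2. \tag{5}$$

**Proposition 4.1.** *For all $t$,*

*1) $b_t=\sum_{k<t}\gamma_k\pi_{k+1,t}(L_K)L_Kd_k$;*

*2) $m\|d_t\|_\rho^2+\tau_ta_t^2\le\langle w_t,\bar e_t\rangle_\rho$;*

*3) $\|b_t\|_\rho\le\tau_t^2F/m$ and $a_t\le\sqrt{R_t}+2\tau_tF/m$.*

Part 2 is the key step. It says that a small test error forces both a small training error and a small influence of each example on its own prediction.

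*Proof.* 1) Taking expectations in the iteration gives $\mathbb Ef_{k+1}^{\mathbf x}=\mathbb Ef_k^{\mathbf x}+\gamma_kL_K(\bar e_k-d_k)$. Hence $b_{k+1}=(I-\gamma_kL_K)b_k+\gamma_kL_Kd_k$, with $b_0=0$.

2) By (3) and (5),
$$\mathbb E\|f_t^{\mathbf x}\|_K^2=\langle w_t,f_\rho\rangle_\rho-\mathbb E\langle g_t(G)\mathbf f,r_t(G)\mathbf f\rangle_m,\qquad\|\mathbb Ef_t^{\mathbf x}\|_K^2=\langle w_t,L_Kw_t\rangle_\rho .$$
Subtracting,
$$\operatorname{Var}_Kf_t^{\mathbf x}+\mathbb E\langle g_t(G)\mathbf f,r_t(G)\mathbf f\rangle_m=\langle w_t,\bar e_t\rangle_\rho .$$
Now use (4) and $g_t\ge\tau_tr_t$.

3) This is a standard stability argument [Bousquet and Elisseeff 2002; Hardt, Recht, and Singer 2016]. Let $\tilde f_k$ be the noiseless iteration with the first summand deleted and the factor $1/m$ kept. Let $\tilde T=\frac1m\sum_{i\ge2}K_{x_i}\otimes K_{x_i}$. The difference $\Delta_k=f_k^{\mathbf x}-\tilde f_k$ obeys
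$$\Delta_{k+1}=(I-\gamma_k\tilde T)\Delta_k+\frac{\gamma_k}m[r_k(G)\mathbf f]_1K_{x_1}.$$
Since $\mathbb E[r_k(G)\mathbf f]_1^2=a_k^2\le F^2$, we get $(\mathbb E\|\Delta_k\|_K^2)^{1/2}\le\tau_kF/m$. Then (4) gives $\|d_k\|_\rho\le\tau_kF/m$, and part 1 gives the bound on $b_t$. As $\tilde f_t$ is independent of $x_1$,
$$a_t\le(\mathbb E\|f_\rho-\tilde f_t\|_\rho^2)^{1/2}+\tau_tF/m\le\sqrt{R_t}+2\tau_tF/m.\qquad∎$$

## 5. Upper Bounds for the Gap

The noise enters only through the following lemma.

**Lemma 5.1.** *Every admissible problem satisfies $F\le2\sigma^{-1}\sqrt{mR_t}$.*

*Proof.* Write $f_t^{\mathbf z}=\sum_iy_iH_i$, where the functions $H_i$ depend only on the inputs. Conditioning on the inputs gives $R_t\ge\sigma^2\sum_i\mathbb E\|H_i\|_\rho^2$. Hence $\|\mathbb Ef_t^{\mathbf z}\|_\rho\le\sum_i\mathbb E\|H_i\|_\rho\le\sqrt{mR_t}/\sigma$. Adding $\|\bar e_t\|_\rho\le\sqrt{R_t}$ proves the claim. ∎

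*Proof of Theorem 2.5.* Write $\tau=\tau_t$ and $R=R_t$. If $\tau\le\ell$, Proposition 4.1-3 and Lemma 5.1 give $\|b_t\|_\rho^2\le C\tau\ell^3R/m\le C\Phi R$. In this case $\Phi$ is bounded, so $A_s\le A_t\le CR$. Assume from now on that $\tau>\ell$.

*Step 1: small eigenvalues carry little of the target.* Put $\Lambda=\ell/(100\tau)$ and $\omega^2=\mathbb E\|\mathbf 1_{[0,2\Lambda]}(G)\mathbf f\|_m^2$. On $[0,2\Lambda]$ we have $r_t\ge e^{-4\tau\Lambda}$, so $\omega^2\le m^{0.08}a_t^2$.

Proposition 4.1-2, (5) and Lemma 5.1 give $a_t^2\le F\sqrt R\le C\sqrt m\,R$. Proposition 4.1-3 gives $a_t^2\le C(1+\tau^2/m)R$. Since $\min\{\sqrt m,\tau^2/m\}\le\tau m^{-1/4}$,
$$\omega^2\le Cm^{0.08}\min\{\sqrt m,\ 1+\tau m^{-1/4}\}\,R. \tag{6}$$
Split the spectrum at $2\Lambda$ in (5), and then apply Proposition 4.1-2 again. This yields
$$\|w_t\|_\rho\le\frac F{2\Lambda}+\tau\omega\le\frac{C\tau\sqrt{mR}}\ell,\qquad\|d_t\|_\rho^2\le\frac{C\tau}{\sqrt m\,\ell}R. \tag{7}$$

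*Step 2: the second entry of $\Phi$.* By (5), $e_s=r_s(L_K)(\bar e_t+L_Kw_t)$. Hence
$$\sqrt{A_s}\le\sqrt R+\frac{\|w_t\|_\rho}{\tau_s}\le\Big(1+C\frac\tau{\tau_s}\frac{\sqrt m}\ell\Big)\sqrt R. \tag{8}$$
Taking $s=t$ also gives $\|b_t\|_\rho^2\le CmR/\ell^2$.

*Step 3: the variation of $d_k$.* Fix $k<t$, and put $\delta=\tau-\tau_k$ and $\varphi=r_k-r_t$. Then $d_t-d_k=\mathcal DU_\varphi$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $\psi(\lambda)=\varphi(\lambda)\chi(\lambda/\Lambda)$.

The function $\varphi-\psi$ vanishes beyond $2\Lambda$ and lies between $0$ and $\min\{1,\delta\lambda\}$. So (3) and (4) give
$$\|\mathcal DU_{\varphi-\psi}\|_\rho\le\omega\sqrt{\delta/m}.$$
The function $\psi$ vanishes on $[0,\Lambda]$. By Lemma A.1, $|\psi^{(j)}(\lambda)|\le C(\delta/\tau)e^{-\tau_k\Lambda/2}\lambda^{-j}$ for $j=1,2$. So Lemma A.2 gives
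$$\|\mathcal DU_\psi\|_\rho\le\frac{C\delta F}{\tau m\Lambda}e^{-\tau_k\Lambda/2}.$$

Comparison with integrals shows that $\sum_{k<t}\gamma_k(\tau-\tau_k)^{-1/2}\le2\sqrt\tau$ and $\sum_k\gamma_ke^{-\tau_k\Lambda/2}\le C/\Lambda$. Therefore
$$B:=\|d_t\|_\rho+\sum_{k<t}\gamma_k\frac{\|d_k-d_t\|_\rho}{\tau-\tau_k}\le\|d_t\|_\rho+2\omega\sqrt{\frac\tau m}+\frac{C\tau F}{m\ell^2}.$$
By (6), $\omega^2\tau/m\le C(\tau m^{-0.92}+\tau^2m^{-1.17})R$. Together with (7) and Lemma 5.1, this gives
$$B^2\le C\Big(\frac\tau{\sqrt m\,\ell}+\frac{\tau^2}{m\ell^4}\Big)R. \tag{9}$$

*Step 4: the first entry of $\Phi$.* By Proposition 4.1-1 and telescoping,
$$\pi_{t,s}(L_K)b_t=\big(\pi_{t,s}(1-r_t)\big)(L_K)\,d_t+\sum_{k<t}\gamma_k\pi_{k+1,s}(L_K)L_K(d_k-d_t).$$
On $[0,1]$ we have $\pi_{t,s}(1-r_t)\le\min\{1,\tau\lambda e^{-(\tau_s-\tau)\lambda}\}\le2\tau/\tau_s$. By (2),
$$\lambda\pi_{k+1,s}\le\frac1{\tau_s-\tau_k}\le\frac\tau{\tau_s}\cdot\frac1{\tau-\tau_k}.$$
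Thus $\|\pi_{t,s}(L_K)b_t\|_\rho\le2(\tau/\tau_s)B$, and in particular $\|b_t\|_\rho\le2B$. Since $e_s=\pi_{t,s}(L_K)(\bar e_t-b_t)$, we also have $\sqrt{A_s}\le\sqrt R+2(\tau/\tau_s)B$. These bounds, (9) and Step 2 prove the theorem. ∎

## 6. Examples Where the Sample Dynamics Is Faster

### 6.1. Reduction to Small Matrices

Let $k\in\{2,3\}$. Write $\varepsilon_1,\dots,\varepsilon_k$ for the standard basis of $\mathbb R^k$ and $|\cdot|$ for the Euclidean norm, and put $Q=\varepsilon_2\varepsilon_2^\top$. Take $p\in(0,1/4]$, $h\in(0,1/(2m)]$, a positive definite $k\times k$ matrix $L$, and a nonzero $u\in[-2,2]^k$. Assume
$$\|L\|\le p/2,\qquad\tau_t\|L\|\le m,\qquad H:=L+hQ\succeq(h/2)I. \tag{10}$$

A *block* is a disjoint union $X_1\cup\dots\cup X_k$ in which each part has mass $p$. The part $X_2$ consists of $N$ equally likely points, and the other parts are single points. For $x\in X_i$ and $x'\in X_j$ put
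$$K(x,x')=L_{ij}/p+mh\,\mathbf 1\{x=x'\in X_2\},\qquad f_\rho(x)=\beta u_i,\qquad\beta=\tfrac12\sqrt{1-\sigma^2},$$
with labels $\pm1$. The kernel is positive semidefinite, $K(x,x)\le1$, and the Noise Assumption holds.

We set $K=0$ between the block and its complement, so both dynamics decouple. Unless otherwise stated, $K=0$ and $f_\rho=0$ on the complement, again with labels $\pm1$. For a matrix $Z$ define
$$W(Z)=r_t(Z)+hQg_t(Z).$$

**Proposition 6.1.** *For $N$ large enough, the block contributes at least $\frac12p\beta^2|r_s(L)u|^2$ to $A_s$ and at most $C_p(|W(H)u|^2+1/m)$ to $R_t$. The constant $C_p$ depends only on $p$.*

*Proof.* On functions that are constant on each part, $L_K$ acts as $L+(mhp/N)Q$. This tends to $L$ as $N\to\infty$, which proves the first claim.

We always have $|f_t^{\mathbf z}|\le\tau_t$. A point of $X_2$ is sampled twice with probability at most $m^2/N$, and the sampled points of $X_2$ have mass at most $m/N$. We may therefore ignore that event and those points. The errors made so far vanish as $N\to\infty$, uniformly for bounded $\tau_s$.

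Let $n_j$ be the number of inputs in $X_j$, and let $D=\operatorname{diag}(n_j/(pm))$. The event $\|D-I\|>1/2$ has probability at most $6e^{-c_pm}$. At the points of the block not ignored, $|f_t^{\mathbf z}|\le\tau_t\|L\|/p\le m/p$. So this event contributes at most $C_pm^{-5}$, and we may assume $\|D-I\|\le1/2$.

Let $\Pi:\mathbb R^m\to\mathbb R^k$ average the coordinates belonging to each part, and put $\bar y=\Pi\mathbf y$. The definition of $K$ gives $\Pi G=\hat H\Pi$, where $\hat H=LD+hQ$. The values of $f_t^{\mathbf z}$ on the parts therefore form the vector $LDg_t(\hat H)\bar y=(I-W(\hat H))\bar y$. The vector of errors is
$$\beta W(\hat H)u-(I-W(\hat H))(\bar y-\beta u). \tag{11}$$

We have $D^{1/2}\hat HD^{-1/2}=D^{1/2}(L+hQD^{-1})D^{1/2}$ and $\frac23H\preceq L+hQD^{-1}\preceq2H$. So the ordered eigenvalues of $\hat H$ and $H$ satisfy
$$\lambda_j/3\le\hat\lambda_j\le3\lambda_j\le1, \tag{12}$$
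and the spectral projections $\hat P_j$ of $\hat H$ have norm at most $\sqrt3$. Since $\hat\lambda_j\ge h/6$, it follows that $\|W(\hat H)\|\le C$.

Let $P_i$ be the spectral projections of $H$. For a polynomial $q$ with divided differences $q[\cdot,\cdot]$,
$$q(\hat H)-q(H)=\sum_{i,j}q[\lambda_i,\hat\lambda_j]\,P_iL(D-I)\hat P_j,\qquad\|P_iL\|\le\lambda_i+h\le3\lambda_i .$$
Convexity gives $\lambda|r_t[\lambda,\lambda']|\le\lambda|r_t[\lambda,0]|\le1$. The identity $\lambda g_t[\lambda,\lambda']+g_t(\lambda')=-r_t[\lambda,\lambda']\ge0$ gives $\lambda|g_t[\lambda,\lambda']|\le1/\lambda'$. Hence
$$\|W(\hat H)-W(H)\|\le C\|D-I\|.$$
Finally $\mathbb E\|D-I\|^2\le C_p/m$, and $\mathbb E[|\bar y-\beta u|^2\mid\mathbf x]\le C_p/m$ on our event. Inserting these bounds in (11) proves the second claim. ∎

### 6.2. A Symmetry Seen Only by the Sample

In the next construction $H$ and $u$ are invariant under exchange of the last two coordinates, while $L$ is not.

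**Lemma 6.2.** *Let $\mu\le1/3$ and $0<\nu,h\le\mu/4$. There is a positive definite $3\times3$ matrix $L$ with $\|L\|\le3\mu$ and $u:=L\varepsilon_1/\mu\in[0,2]^3$ such that*

*1) $H=L+hQ$ has eigenvalues $3\mu$, $\mu$ and $\bar\nu\in[h/2,\nu+h]$, and the eigenvector for $\bar\nu$ is orthogonal to $\varepsilon_1$;*

*2) $|W(H)u|\le3e^{-\tau_t\mu}$ and $|r_s(L)u|\ge r_s(\nu)\,\nu h/(12\mu^2)$.*

*Proof.* Define
$$\alpha_2=\frac{h/2}{2\mu-\nu-\mu^2/(2\mu-\nu)-h/2},\qquad\alpha_1=-\frac{\mu\alpha_2}{2\mu-\nu},\qquad\bar\nu=\nu+\frac h2(1+\alpha_2).$$
The denominator of $\alpha_2$ lies in $[\mu,2\mu]$. Hence $h/(8\mu)\le|\alpha_1|\le\alpha_2\le1/8$.

Put $v_\pm=(\varepsilon_2\pm\varepsilon_3)/\sqrt2$. In the basis $(\varepsilon_1,v_+,v_-)$ let
$$H=\begin{pmatrix}2\mu&\mu&0\\ \mu&2\mu&0\\0&0&\bar\nu\end{pmatrix},\qquad L=H-hQ=H-\frac h2\begin{pmatrix}0&0&0\\0&1&1\\0&1&1\end{pmatrix}.$$
Part 1 is immediate, and $u=2\varepsilon_1+v_+$. Substitution shows that $\xi=\alpha_1\varepsilon_1+\alpha_2v_++v_-$ satisfies $L\xi=\nu\xi$. The two largest eigenvalues of $L$ lie in $[\mu-h,3\mu]$, so the third is $\nu$ and $L$ is positive definite.

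Now $\langle u,\xi\rangle=\nu\alpha_1/\mu$ and $|\xi|^2\le2$, which gives the lower bound in part 2. Since $Q\varepsilon_1=0$, we have $u=H\varepsilon_1/\mu$ and $W(H)u=Lr_t(H)\varepsilon_1/\mu$. The upper bound follows from part 1. ∎

*Proof of Theorem 2.6.* Take $p=1/4$, and put $\tau=\tau_t$ and $\mu=4\ell/\tau$.

*Case 1: $\tau\ge\sqrt m\,\ell^3$.* Here $\Phi\le2\min\{\tau^2/(m\ell^4),m/\ell^2\}$. Apply Lemma 6.2 with $\nu=1/\tau_s$ and $h=\min\{1/(2m),\mu/4\}$. Condition (10) holds for $m\ge m_0$, and $r_s(\nu)\ge e^{-2}$. Proposition 6.1 gives $R_t\le C/m$ and
$$A_s\ge\frac{c\,\nu^2h^2}{\mu^4}\ge c\,\frac{\tau^2}{\tau_s^2}\min\Big\{\frac{\tau^2}{m^2\ell^4},\frac1{\ell^2}\Big\}. \tag{13}$$

*Case 2: $\tau<\sqrt m\,\ell^3$.* Here $\Phi\le2\tau/(\sqrt m\,\ell)\le2\ell^2$, so the hypothesis forces $\tau\ge\sqrt m\,\ell$ and $\tau_s\le\tau\ell$. We use $k=2$. Put
$$h=\frac1{2m},\qquad\eta=\frac h\mu=\frac\tau{8m\ell},\qquad\bar\nu=\frac1{\tau_s},$$
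and choose $\vartheta\in(0,\pi/6]$ with $\sin^2\vartheta=1/(32\eta\sqrt m)$. With $v_1=(\cos\vartheta,\sin\vartheta)$ and $v_2=(-\sin\vartheta,\cos\vartheta)$, define
$$H=\mu v_1v_1^\top+\bar\nu v_2v_2^\top,\qquad L=H-hQ,\qquad u=v_1-\theta v_2,\qquad\theta=\frac{\eta\sin\vartheta\cos\vartheta}{r_t(\bar\nu)}.$$
For $m\ge m_0$ we have $h<\bar\nu$ and $\theta\le e^2\eta\le1$. So $L$ is positive definite and (10) holds.

Using $\varepsilon_2=\sin\vartheta\,v_1+\cos\vartheta\,v_2$, we find
$$W(H)u=\eta\sin^2\vartheta\,v_1+r_t(\mu)(v_1-\eta\sin\vartheta\,\varepsilon_2)-h\theta\cos\vartheta\,g_t(\bar\nu)\,\varepsilon_2 .$$
The three terms are $O(m^{-1/2})$, $O(m^{-4})$ and $O(\ell^5/m)$. Hence $R_t\le C/m$.

The smaller eigenvalue $\nu$ of $L$ lies in $(0,\bar\nu]$. Its eigenvector is $\xi=v_2+\alpha v_1$, where
$$\alpha=\frac{\eta\sin\vartheta\cos\vartheta}{1-(\nu+h\sin^2\vartheta)/\mu}\le\eta\sin\vartheta\cos\vartheta\,(1+\tau\bar\nu/\ell).$$
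Since $1/r_t(\bar\nu)\ge1+\tau\bar\nu$, we get $|\langle u,\xi\rangle|=\theta-\alpha\ge\frac12\tau\bar\nu\,\eta\sin\vartheta\cos\vartheta$. Also $|\xi|^2\le2$ and $r_s(\nu)\ge e^{-2}$. Therefore
$$A_s\ge c\,\frac{\tau^2}{\tau_s^2}\eta^2\sin^2\vartheta\ge\frac cm\,\frac{\tau^2}{\tau_s^2}\,\frac\tau{\sqrt m\,\ell}.\qquad∎$$

### 6.3. Proofs of Theorems 2.3 and 2.4

*Proof of Theorem 2.3.* 1) Let $t=t(m)$, and let $s$ be the first index with $\tau_s\ge m^{1/4}\ell^{-1/2}\tau_t$. Use the block of Case 1. By (13) and monotonicity, $A_j\ge c/(\sqrt m\,\ell)$ for all $j\le s$.

Spread the remaining mass $1/4$ evenly over $m$ further points. On them let $f_\rho=0$ and $K(x,x')=\delta\mathbf 1\{x=x'\}$, where $\delta=\sqrt m/\tau_t$. If such a point $x$ is sampled $n_x\ge1$ times with mean label $\bar y_x$, then
$$f_j^{\mathbf z}(x)=\big(1-r_j(\delta n_x/m)\big)\bar y_x .$$
Otherwise $f_j^{\mathbf z}(x)=0$, and in both cases $f_j(x)=0$.

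Thus $\mathbb Ef_t^{\mathbf z}(x)^2\le(\tau_t\delta/m)^2\,\mathbb En_x\le1/m$, and $R_t\le C/m$ still holds. For $j\ge s$, the event $n_x=1$ has probability at least $3/16$, so
$$S_j\ge c(1-e^{-\tau_s\delta/m})^2\ge c/(\sqrt m\,\ell).$$

2) We place infinitely many blocks on the integers. Block $j$ is that of Case 1, with mass parameter $p_j$, sample size $m_j$ and $s=t=t(m_j)$. Take $p_1=1/6$. Once $m_j$ is chosen, put $p_{j+1}=\min\{p_j/2,m_j^{-5}\}$. Any leftover mass goes to a point where $K$ and $f_\rho$ vanish.

Suppose the blocks before $j$ are fixed, and consider a large candidate $m=m_j$. Block $j$ contributes at least $cp_j/\ell^2$ to $A_t$ and at most $C_{p_j}/m$ to $R_t$. The later blocks contribute at most $6m^{-5}(1+\tau_t)^2\le C/m$ to $R_t$.

The earlier blocks form a fixed finite set. Let $K'$ be its kernel matrix, and let $P$ and $\hat P$ be the diagonal matrices of true and empirical masses. On each block $f_\rho$ is a multiple of the kernel section at the point of $X_1$, so $f_\rho$ lies in the range of $K'$.

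Outside an event of exponentially small probability, $P/2\preceq\hat P\preceq2P$. On this set the iterate is then $(I-r_t(K'\hat P))\bar y$, where $\bar y$ lists the mean labels at the points. The matrix $K'\hat P$ is similar through $\hat P^{1/2}$ to a positive semidefinite matrix whose nonzero eigenvalues are bounded below independently of $m$. So $r_t(K'\hat P)$ is bounded and $r_t(K'\hat P)f_\rho$ is exponentially small. These blocks therefore contribute $O(1/m)$ to $R_t$, with a constant independent of $m$.

Choosing $m_j>m_{j-1}$ large enough gives both inequalities. ∎

*Proof of Theorem 2.4.* 1) Here $r_t\ge e^{-2\tau_t}\ge m^{-1/2}$ on $[0,1]$, so $F\le\sqrt{mA_t}$. Combine Proposition 4.1-3 with (1).

2) Use Lemma 6.2 with $\mu=1/24$, $\nu=1/m$ and $h=1/(2m)$. Take $p=1/4$, $\beta=1/2$ and $y=f_\rho(x)$. For $\tau_t\le m$, condition (10) holds and $A_t\ge cm^{-4}$.

The second term of (11) now vanishes. By the proof of Proposition 6.1, it suffices to show that, when $\|D-I\|\le1/2$,
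$$|W(\hat H)u|\le Cm^{-5/2}+Cm^{-2}\|D-I\|. \tag{14}$$
Since $u=\hat H\varepsilon_1/(\mu D_{11})$,
$$W(\hat H)u=(\mu D_{11})^{-1}(\hat H-hQ)\,r_t(\hat H)\varepsilon_1 .$$
By (12), two eigenvalues of $\hat H$ are at least $1/72$. They contribute at most $Ce^{-\tau_t/72}\le Cm^{-5/2}$.

The third eigenvalue is $\hat\nu\le5/m$. Write its eigenvector as $D^{-1}\xi$ with $|\xi|=1$. As $D\hat H$ is symmetric, the corresponding projection of $\varepsilon_1$ is $\xi_1D^{-1}\xi/\langle\xi,D^{-1}\xi\rangle$. The eigenvalue equation can be rewritten as
$$(H-\hat\nu I)\xi=(\hat\nu I-hQ)(D^{-1}-I)\xi .$$
Project it onto the span of $\varepsilon_1$ and $v_+$, where $H\succeq\mu I$. This gives $|\xi_1|\le Cm^{-1}\|D-I\|$. The third eigenvalue thus contributes at most $C(\hat\nu+h)|\xi_1|\le Cm^{-2}\|D-I\|$, which proves (14). ∎

## Appendix A

The constants in this appendix are absolute.

**Lemma A.1.** *For $k<t$, $\lambda\in(0,1]$ and $j=0,1,2$,*
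$$\lambda^j|(r_k-r_t)^{(j)}(\lambda)|\le C\,\frac{\tau_t-\tau_k}{\tau_t}\,e^{-\tau_k\lambda/2}.$$

*Proof.* A product of factors $1-\gamma_i\lambda$ whose steps sum to $T$ has $j$-th derivative at most $(eT)^je^{-T\lambda}$ in absolute value. In particular $\lambda^j|r_k^{(j)}|\le Ce^{-3\tau_k\lambda/4}$, and likewise for $r_t$. This settles the case $\tau_k\le\tau_t/2$.

Otherwise write $r_k-r_t=r_k(1-\pi_{k,t})$. For $j=0,1,2$ we have $\lambda^j|(1-\pi_{k,t})^{(j)}|\le C(\tau_t-\tau_k)\lambda$. Apply the product rule and the bound $\lambda e^{-\tau_k\lambda/4}\le C/\tau_t$. ∎

The next proof combines stability with the classical Fourier method for operator Lipschitz estimates [see Aleksandrov and Peller 2016].

**Lemma A.2.** *Let $0<\Lambda<1$. Suppose $\psi\in C^2[0,1]$ vanishes on $[0,\Lambda]$ and $|\psi^{(j)}(\lambda)|\le M\lambda^{-j}$ for $j=1,2$. Then $\|\mathcal DU_\psi\|_\rho\le CMF/(m\Lambda)$.*

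*Proof.* For real $\zeta$, let $V_\zeta$ be the element (3) of the complexified $\mathcal H_K$ associated with $\lambda\mapsto e^{i\zeta\lambda}-1$. It solves
$$\partial_\zeta V_\zeta=\frac im\sum_{j=1}^m\big(f_\rho(x_j)+V_\zeta(x_j)\big)K_{x_j},\qquad V_0=0 .$$
Let $\tilde V_\zeta$ solve the same equation without the first summand. With $\tilde T$ as in Proposition 4.1,
$$\partial_\zeta(V_\zeta-\tilde V_\zeta)=i\tilde T(V_\zeta-\tilde V_\zeta)+\frac im[e^{i\zeta G}\mathbf f]_1K_{x_1}.$$
The operators $e^{i\zeta\tilde T}$ are unitary, and $\mathbb E|[e^{i\zeta G}\mathbf f]_1|^2=F^2$ by symmetry. Hence $\mathbb E\|V_\zeta-\tilde V_\zeta\|_K^2\le\zeta^2F^2/m^2$, and (4) gives $\|\mathcal DV_\zeta\|_\rho\le|\zeta|F/m$.

Extend $\psi'$ by even reflection at $1$, and by zero outside $[0,2]$, to a function $q\in H^1(\mathbb R)$. Then $\|q\|_2^2+\Lambda^2\|q'\|_2^2\le CM^2/\Lambda$. Write $q(\lambda)=\int e^{i\zeta\lambda}\hat q(\zeta)\,d\zeta$. The Cauchy–Schwarz inequality with weight $1+\Lambda^2\zeta^2$ and Plancherel's theorem give $\int|\hat q|\le CM/\Lambda$. Since $U_\psi=\int V_\zeta\,\hat q(\zeta)(i\zeta)^{-1}d\zeta$, Minkowski's inequality finishes the proof. ∎
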